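# Robust Stackelberg Control of Stochastic Kuramoto–Sivashinsky–Korteweg–de Vries Equations under Vanishing Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a robust Stackelberg problem for the linear stochastic KS–KdV equation on an interval with clamped ends. Two leaders drive the state to zero, while a follower tracks the state and its first two derivatives against worst-case disturbances in the drift and the diffusion. We ask whether this strategy survives when the fourth-order dissipation $\eta$ tends to zero and the anti-diffusion stays fixed. Suppose that the noise coefficient is Lipschitz in space and that the region where the second derivative is tracked stays away from the left endpoint. Then a saddle point exists with a drift penalty independent of $\eta$ and a diffusion penalty of order $1/\eta$. This order is optimal, and neither assumption can be dropped. If that region also meets the region of the drift leader, then, for $H^1_0$ initial data and targets decaying exponentially at the final time, null controllability holds at a cost bounded independently of $\eta$. An example with bounded oscillating potentials shows that uniformity can fail when the leader meets only the region where the state itself is tracked. The proofs rest on Carleman estimates uniform in $\eta$.

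## 1. Introduction

The KS–KdV equation
$$y_t+k\,y_{xx}+y_{xxx}+\eta\,y_{xxxx}+yy_x=0,\qquad k,\eta>0,$$
goes back to Benney's study of liquid films [3]. Its control theory usually treats the second- and third-order terms as perturbations of a fourth-order parabolic operator. Elgrou, Oukdach and Rhandi [11] used this approach to solve a robust Stackelberg problem for the linear stochastic equation, with a follower who tracks $y$, $y_x$ and $y_{xx}$.

We ask what remains of their strategy as $\eta\to0$ with $k$ fixed. Fourier modes then grow at rates up to $k^2/(4\eta)$, and the parabolic bound for $y_{xx}$ degenerates. Heuristically, however, a wave packet of frequency $\xi$ moves left at speed $3\xi^2$ and is absorbed at $x=0$. It is amplified by at most about $e^{k/3}$, and its short transit time yields a gain of exactly two derivatives over a drift source. Thus $y_{xx}$ is the last derivative that dispersion alone can control, and the coupling created by the follower becomes critical.

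Fix $T,k>0$, and let $Q=(0,T)\times(0,1)$ and $0<\eta\le1$. Let $W$ be a real Brownian motion with its augmented natural filtration, so that initial data are deterministic. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(0,1)$. Those of $\mathbb L=L^2_{\mathcal F}(0,T;L^2(0,1))$ and its powers are $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle_Q$. Let $\mathcal O,\mathcal D,\mathcal O_d^0,\mathcal O_d^1,\mathcal O_d^2$ be nonempty open subsets of $(0,1)$, let $\chi_i=\chi_{\mathcal O_d^i}$, and put
$$A=\eta\partial_x^4+\partial_x^3+k\partial_x^2,\qquad A^*=\eta\partial_x^4-\partial_x^3+k\partial_x^2,\qquad \mathcal Ty=(\chi_0y,\chi_1y_x,\chi_2y_{xx}).$$

Given $a,b\in L^\infty_{\mathcal F}(0,T;L^\infty(0,1))$, the system of [11] is
$$\begin{cases}dy+Ay\,dt=(ay+f\chi_{\mathcal O}+v\chi_{\mathcal D}+\psi_1)\,dt+(by+g+\psi_2)\,dW&\text{in }Q,\\ y=y_x=0&\text{at }x=0,1,\\ y(0)=y_0 .\end{cases}\tag{1.1}$$
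All equations on $Q$ below carry these boundary conditions. Their solutions are the usual variational ones in $L^2_{\mathcal F}(0,T;H^2_0)$. The inputs belong to $\mathbb L$, with $f$ and $v$ supported in $\mathcal O$ and $\mathcal D$.

Let $y_d=(y_d^0,y_d^1,y_d^2)$ be targets, extended by zero outside their regions. The follower $v$ minimizes, and the disturbances $\psi_1,\psi_2$ maximize,
$$\mathcal J_r=\tfrac12\Big(\|\mathcal Ty-y_d\|_Q^2+\beta\|v\|_Q^2-\delta_1\|\psi_1\|_Q^2-\delta_2\|\psi_2\|_Q^2\Big).$$
The leaders $(f,g)$ minimize $\mathcal J=\frac12(\|f\|_Q^2+\|g\|_Q^2)$ subject to $y(T)=0$ at the saddle point of $\mathcal J_r$.

Our assumptions are
$$0\notin\overline{\mathcal O_d^2},\qquad b\in L^\infty_{\mathcal F}(0,T;W^{1,\infty}(0,1)),\tag{H}$$
$$\mathcal O\cap\mathcal O_d^2\neq\emptyset.\tag{G}$$
We use two mutually dual norms on $L^2(0,1)$:
$$|u|_\eta^2=\inf\big\{\|u_1'\|^2+\eta^{-1}\|u-u_1\|^2:\ u_1\in H^1_0\big\},\qquad |u|_*^2=\|u\|_{H^{-1}}^2+\eta\|u\|^2 .$$
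The corresponding norms on $\mathbb L$ are $[\cdot]_\eta$ and $[\cdot]_*$. Note that $\|u\|\le C|u|_\eta$, and that $|u|_\eta\le\|u'\|$ for $u\in H^1_0$.

Constants may depend on $T$, $k$, the regions, and the bounds on $a$, $b$ and, under (H), $b_x$. They do not depend on $\eta$ unless we say so.

**Theorem 1.1 (Attenuation thresholds).**

(i) *Under (H) there is $\delta_*\ge1$ such that $\mathcal J_r$ has a unique saddle point $(\psi_1^\star,\psi_2^\star,v^\star)$ for all data and leaders whenever*
$$\beta>0,\qquad\delta_1\ge\delta_*,\qquad\delta_2\ge\delta_*/\eta.\tag{1.2}$$

(ii) *Do not assume (H), and suppose that a saddle point exists for some data. Then:*

- (a) *$\delta_2\ge1/(2\eta)$.*
- (b) *If $\mathcal O_d^2$ contains an interval $(0,x_1)$, then $\delta_1\ge c/\eta$ for small $\eta$.*
- (c) *If $b=b(x)$ is deterministic and $b\notin H^1_{\rm loc}(\mathcal O_d^2)$, then $\delta_1$ is bounded below by a function of $\eta$ that tends to infinity as $\eta\to0$.*

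Our main result is the following.

**Theorem 1.2 (Uniform robust Stackelberg strategy).** *Assume (H) and (G), and let $\beta_0>0$. There are $C,L>0$, depending also on $\beta_0$, with the following property. Let $\eta\in(0,1]$, let (1.2) hold with $\beta\ge\beta_0$, and put $\rho(t)=e^{L/(T-t)}$. For every $y_0\in L^2(0,1)$ and all targets with $\|\rho y_d\|_Q<\infty$, there are leaders such that the state at the saddle point satisfies $y(T)=0$ a.s. and*
$$\|f\|_Q^2+[g]_\eta^2+\|\mathcal Ty\|_Q^2+\beta\|v^\star\|_Q^2+\delta_1\|\psi_1^\star\|_Q^2+\delta_2\|\psi_2^\star\|_Q^2\le C\big(|y_0|_\eta^2+\|\rho y_d\|_Q^2\big).\tag{1.3}$$
*Exactly one pair of null controls minimizes $\mathcal J$, and the minimum obeys the same bound.*

For $y_0\in H^1_0$, the efforts of all players therefore stay bounded as $\eta\to0$. Without the follower, fewer assumptions are needed.

**Proposition 1.1.** *Let $v=\psi_1=\psi_2=0$, and assume neither (H) nor (G). Every $y_0\in L^2(0,1)$ can be driven to zero at time $T$ with $\mathcal J\le C\|y_0\|^2$. If $a$ is deterministic and $b=0$, one may take $g=0$ and $f$ deterministic.*

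The geometric assumption in [11] is $\mathcal O\cap\mathcal O_d^0\not\subset\mathcal O_d^1\cup\mathcal O_d^2$. It holds in the following example, so it cannot replace (G) in Theorem 1.2.

**Theorem 1.3 (Loss of uniformity).** *Let $\mathcal O=\mathcal O_d^0$, $\mathcal O_d^1=\mathcal O_d^2$ and $\mathcal D$ be three intervals with disjoint closures in $(0,1)$, in this order from left to right. Let $b=0$, $y_d=0$ and $\beta>0$. For all large $\delta_1$ there are $y_0\in C_c^\infty(0,1)$, numbers $\eta_n\to0$, and smooth deterministic potentials $a_n$, bounded independently of $n$ and $\delta_1$, with the following property. For any $\delta_2\ge\delta_*/\eta_n$, the infimum of $\mathcal J$ over the null controls tends to infinity.*

Robust Stackelberg controllability was studied for the heat equation in [17] and for the KS equation in [7]. Hierarchical problems for the KS and KdV equations appear in [10] and [1]. Carleman estimates for the KdV equation are given in [21, 15], and for the stochastic KdV and KS equations in [12, 13]. Uniform controllability is known for other singular limits: towards a transport equation [15, 9, 20], and from a parabolic to an elliptic coupling [4]. A vanishing-dissipation limit without control is studied in [19]. We know of no earlier uniform controllability result for $\eta\to0$ with $k$ fixed, even in the deterministic case of Proposition 1.1.

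Our proofs use Kato's weighted energy method [18], whose use against anti-diffusion is developed in [2]. They also use the characteristic roots at a fixed time frequency, as in [5], and a diagonalization in the spirit of Calderón [8]. We treat the noise by applying Carleson's embedding theorem along the curve traced by these roots. The formulation of the game and the duality scheme come from [11].

**Remark 1.1.** Under (H), Theorem 1.2 is new even for fixed $\eta$. The price $\beta$ need not be large. Moreover, (G) allows $\mathcal O_d^0=\mathcal O_d^1=\mathcal O_d^2$, a case left open in [11]. Related difficulties with observed derivatives are discussed in [16] and [6, Remark 1.2].

Two questions are not settled here.

- The bound on $a_n$ in Theorem 1.3 depends on $\beta$. We do not know whether the geometric assumption of [11] gives uniformity when $\beta$ is large in terms of $\|a\|_\infty$.
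- We prove uniform bounds, but we do not study the convergence of the strategies to those of a game with $\eta=0$.

Section 2 treats the follower's problem. Section 3 proves the uniform Carleman estimates, and Section 4 applies them to the coupled system. Section 5 proves the controllability results.

## 2. The Follower's Problem: Thresholds and Characterization

For $u\in H^2_0$ and smooth $w$, integration by parts gives
$$2\langle Au,wu\rangle=\int_0^1\Big[2\eta wu_{xx}^2+(3w'-2kw-4\eta w'')u_x^2+(\eta w''''-w'''+kw'')u^2\Big]dx.\tag{2.1}$$
Consider
$$du+Au\,dt=(au+F)\,dt+(bu+G)\,dW,\qquad u(0)=u_0.\tag{2.2}$$

**Lemma 2.1.** *For bounded $a,b$,*
$$\sup_t\mathbb E\|u(t)\|^2+\|u_x\|_Q^2+\eta\|u_{xx}\|_Q^2\le C\big(\|u_0\|^2+\|F\|_Q^2+\|G\|_Q^2\big).$$

*Proof.* Take $w=e^{(k+1)x}$ in (2.1). Since $\|u_x\|^2\le\|u\|\|u_{xx}\|$, the right side is at least $\eta\|u_{xx}\|^2+3\|u_x\|^2-C\|u\|^2$. Apply Itô's formula to $\int wu^2$, and then Gronwall's lemma. ∎

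Fix $x_0\in(0,\frac12)$ and put $N(u)^2=\|u_x\|^2+\|u_{xx}\|^2_{L^2(x_0,1)}$. Under (H) we choose $x_0$ so that $\mathcal O_d^2\subset(x_0,1)$. Then $\|\mathcal Tu\|\le CN(u)$. The next result is proved in Section 3.2.

**Proposition 2.1 (Uniform smoothing).** *If $b\in L^\infty_{\mathcal F}(0,T;W^{1,\infty})$, then*
$$\mathbb E\int_0^TN(u)^2dt\le C\big(|u_0|_\eta^2+\|F\|_Q^2+[G]_\eta^2\big).$$

Let $S(F,G)\in\mathbb L$ be the solution of (2.2) with $u_0=0$, and let $\Sigma=\mathcal TS$. By Itô's formula, $(z,Z)=\Sigma^*Y$ is the solution of
$$dz-A^*z\,dt=(-az-bZ-\mathcal T^*Y)\,dt+Z\,dW,\qquad z(T)=0.$$
The same holds for $S^*h$, with $h$ in place of $\mathcal T^*Y$. Put
$$B=\frac{\chi_{\mathcal D}}\beta-\frac1{\delta_1},\qquad \mathbf B=\operatorname{diag}\big(B,-\delta_2^{-1}\big),\qquad\mathcal M=I+\Sigma\mathbf B\Sigma^*.$$

*Proof of Theorem 1.1(i).* By Proposition 2.1 we can choose $\delta_*\ge1$ such that
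$$\|\Sigma(F,G)\|_Q^2\le\tfrac12\delta_*\big(\|F\|_Q^2+\eta^{-1}\|G\|_Q^2\big).\tag{2.3}$$
Under (1.2), $\mathcal J_r$ is then convex in $v$ and concave in $(\psi_1,\psi_2)$, and $\mathcal M\ge\frac12$. The saddle points are therefore the critical points, that is,
$$v^\star=-\chi_{\mathcal D}z/\beta,\qquad\psi_1^\star=z/\delta_1,\qquad\psi_2^\star=Z/\delta_2,\qquad (z,Z)=\Sigma^*Y,\quad Y=\mathcal Ty-y_d .$$
Let $Y^0$ be the value of $\mathcal Ty-y_d$ when $v=\psi_1=\psi_2=0$. These relations reduce to $\mathcal MY=Y^0$, which has exactly one solution. ∎

Pairing $\mathcal MY=Y^0$ with $Y$ and using (2.3) gives
$$\|Y\|_Q^2+\beta\|v^\star\|_Q^2+\delta_1\|\psi_1^\star\|_Q^2+\delta_2\|\psi_2^\star\|_Q^2\le C\|Y^0\|_Q^2\le C\big(|y_0|_\eta^2+\|f\|_Q^2+[g]_\eta^2+\|y_d\|_Q^2\big).\tag{2.4}$$

Let $\mathcal Cq=\mathcal T^*\mathcal Tq=\chi_0q-(\chi_1q_x)_x+(\chi_2q_{xx})_{xx}$. The characteristic functions belong inside the derivatives, although they are displayed outside in [11]. The adjoint system is
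$$\begin{cases}dp-A^*p\,dt=(-ap-bP+\mathcal Cq)\,dt+P\,dW,&p(T)=p_T,\\ dq+Aq\,dt=(aq+Bp)\,dt+(bq-P/\delta_2)\,dW,&q(0)=0.\end{cases}\tag{2.5}$$
Let $(p^0,P^0)$ solve the first equation with $q=0$. Then (2.5) reduces to $\mathcal M\mathcal Tq=\Sigma\mathbf B(p^0,P^0)$. It is thus uniquely solvable for every $p_T\in L^2_{\mathcal F_T}(\Omega;L^2(0,1))$. Itô's formula for $\langle y,p\rangle$ and $\langle z,q\rangle$ gives, at the saddle point,
$$\mathbb E\langle y(T),p_T\rangle=\langle y_0,p(0)\rangle+\langle f\chi_{\mathcal O},p\rangle_Q+\langle g,P\rangle_Q+\langle y_d,\mathcal Tq\rangle_Q.\tag{2.6}$$

*Proof of Theorem 1.1(ii).* If a saddle point exists, then $\mathcal J_r$ is bounded above in the disturbances when $v=v^\star$. Its quadratic part is therefore nonpositive:
$$\|\Sigma(\psi_1,\psi_2)\|_Q^2\le\delta_1\|\psi_1\|_Q^2+\delta_2\|\psi_2\|_Q^2\qquad\text{for all }\psi_1,\psi_2\in\mathbb L.\tag{2.7}$$

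(a) Fix $\eta$. Take $h,\zeta\in C_c^\infty(\mathcal O_d^2)$ with $h\ne0$, $0\le\zeta\le1$, and $\zeta=1$ on $\operatorname{supp}h$. Let $h_n=h\sin(nx)$ and $u=S(0,h_n)$. Since $e^{-tA}$ is compact for $t>0$, the mild formula and Gronwall's lemma give
$$\sup_t\mathbb E\|u\|^2\le C_\eta\int_0^T\|e^{-tA}h_n\|^2dt\to0.$$
By Lemma 2.1 and interpolation, also $\|u_x\|_Q\to0$. Itô's formula and (2.1) with $w=\zeta$ now give $2\eta\,\mathbb E\iint\zeta u_{xx}^2=T\|h_n\|^2+o(1)$. Hence (2.7) forces $2\eta\delta_2\ge1$.

For (b) and (c), take $h\in H^4\cap H^2_0$ and solve
$$du+Au\,dt=(h+tAh)\,dt+bu\,dW,\qquad u(0)=0.$$
Then $\mathbb Eu=th$, and $u=S(h+tAh-au,0)$. Lemma 2.1 and (2.7) imply
$$\|\chi_2u_{xx}\|_Q^2\le C\delta_1\big(\|h\|^2+\|Ah\|^2\big).\tag{2.8}$$

(b) For small $\eta$, the equation $\eta\mu^2+\mu+k=0$ has a root $\mu\in[-1/\eta,-1/(2\eta)]$. The function $x+(1-e^{\mu x})/\mu$ is annihilated by $A$ and vanishes at $0$ together with its derivative. Let $h$ be its product with a fixed cutoff equal to $1$ near $0$ and to $0$ near $1$. Then $\|h\|+\|Ah\|\le C$, while $\|\chi_2h''\|^2\ge c/\eta$. Apply (2.8) and Jensen's inequality.

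(c) Choose $h\in C_c^\infty(\mathcal O_d^2)$ with $bh\notin H^1$, and put $U(t)=e^{-tA}(bh)$. We have $u(t)=th+\int_0^te^{-(t-s)A}bu(s)\,dW(s)$. Itô's isometry, Jensen's inequality and (2.8) give
$$\int_0^{T/2}\|\chi_2U_{xx}\|^2dt\le C\delta_1.$$
Take $\zeta$ as in (a) and a mollifier $J$ of width $\sqrt\eta$, and set $V=J*(\zeta U)$ on $\mathbb R$. Then
$$\tfrac12\tfrac{d}{dt}\|V_x\|^2=-\eta\|V_{xxx}\|^2+k\|V_{xx}\|^2-\langle J*[A,\zeta]U,V_{xx}\rangle .$$
The only third derivative in the commutator carries a factor $\eta$, and $\|J'\|_{L^1}\le C\eta^{-1/2}$. So the right side is bounded in modulus by $C(\|\chi_2U_{xx}\|^2+\|U_x\|^2)$. Integrating in time and using Lemma 2.1, we obtain $\|(J*(bh))_x\|^2\le C(1+\delta_1)$. The left side tends to infinity as $\eta\to0$, because $bh\notin H^1$. ∎

## 3. Uniform Carleman Estimates for Forward and Backward Equations

### 3.1. The equation at a fixed time frequency

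Let $\pi(\mu)=\eta\mu^4+\mu^3+k\mu^2$. For real $\tau$, let $\mu_1,\dots,\mu_4$ be the roots of $\pi(\mu)+i\tau=0$, ordered by decreasing real part, with ties broken measurably. Put
$$r=\min\{|\tau|^{1/3},(|\tau|/\eta)^{1/4}\},\qquad R=r+1/\eta .$$

**Lemma 3.1.** *There is $\tau_0$ such that, uniformly for $|\tau|\ge\tau_0$ and $\eta\in(0,1]$,*
$$|\mu_1|\asymp|\mu_2|\asymp|\mu_3|\asymp r,\qquad|\mu_4|\asymp R,\qquad|\mu_i-\mu_j|\ge c(|\mu_i|+|\mu_j|)\quad(i\ne j),$$
$$\operatorname{Re}\mu_1,\ \operatorname{Re}\mu_2\ge-k,\qquad\operatorname{Re}\mu_3\le-cr,\qquad\operatorname{Re}\mu_4\le-cR .$$

*Proof.* Arguing by contradiction, it suffices to check these bounds along sequences for which $|\tau|\to\infty$, the sign of $\tau$ is fixed, and $\eta^3\tau\to\ell\in[-\infty,\infty]$.

If $\ell=\pm\infty$, then $R\asymp r$, and the numbers $\mu_j/r$ tend to the roots of $m^4=\mp i$. Two of these lie in each open half-plane.

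If $\ell$ is finite and nonzero, then $r\asymp R\asymp1/\eta$, and the numbers $\eta\mu_j$ tend to the roots of $m^4+m^3+i\ell=0$. These roots are simple, because the critical values of $m^4+m^3$ are real. None lies on the imaginary axis. Letting $|\ell|$ increase shows that two lie on each side of it.

If $\ell=0$, three of the numbers $\mu_j/r$ tend to the roots of $m^3=\mp i$. These have real parts $\sqrt3/2$, $0$ and $-\sqrt3/2$. The sum of the four roots gives $\eta\mu_4\to-1$. Write $\mu_2=\alpha+i\xi$, where $\alpha=o(\xi)$. The identity $\operatorname{Re}\pi(\mu_2)=0$ gives
$$(3+o(1))\alpha=(1+o(1))\eta\xi^2-(1+o(1))k.$$
Hence eventually $\alpha\ge-k$. ∎

It follows that $|\pi'(\mu_j)|\asymp\eta R|\mu_j|^2$. Since $\eta Rr^3\asymp|\tau|$ and $r\le|\tau|^{1/3}$, we get
$$\frac{|\mu_j|^n}{|\pi'(\mu_j)|}\le C|\tau|^{(n-2)/3}\quad(n=0,1,2),\qquad\frac{|\mu_j|^3}{|\pi'(\mu_j)|}\le\frac C\eta.\tag{3.1}$$

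We use weights $e^{s\phi}$ and write $\|h\|_\phi=\|e^{s\phi}h\|$. There are three settings.

- **(L)** $\phi=(1+x)^2$, $s\ge k+1$, and the solution and all sources vanish near $x=1$.
- **(R)** $\phi=(2-x)^2$, $s\ge k+1$, and they vanish near $x=0$.
- **(F)** $\phi=(1+x)^2$, $s=k+1$, and $|\tau|\ge\tau_1$ for a large constant $\tau_1$. No vanishing is assumed.

In (L) and (R), suppose that $h\in H^1$ vanishes at the endpoint where $\phi$ is largest. Integrating $(e^{2s\phi}|h|^2)'$ gives
$$2s\|h\|_\phi\le\|h'\|_\phi.\tag{3.2}$$

Put $\tilde\mu_j(x)=\mu_j+s\phi'(x)$. Let $\epsilon=\epsilon_j(x)$ be $1$ if $\operatorname{Re}\tilde\mu_j(x)\ge0$, and $-1$ otherwise. Extending $h$ by zero, define
$$K_jh(x)=\int_0^\infty e^{-\epsilon\tilde\mu_j(x)d-sd^2}\,(e^{s\phi}h)(x+\epsilon d)\,\mathrm dd .$$
Since $cR\le|\operatorname{Re}\tilde\mu_4|+4s$, we have, with a constant depending on $x_0$,
$$e^{-|\operatorname{Re}\tilde\mu_4(x)|d-sd^2}\le e^{-cR}e^{-sd^2/2}\qquad(d\ge x_0).\tag{3.3}$$

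**Lemma 3.2.** *In any of the three settings, let $|\tau|\ge\tau_0$ and let $u\in H^2_0$ solve*
$$(i\tau+A)u=G+\sum_{l=0}^3\partial_x^lF_l ,$$
*where $G\in H^1_0$, $F_l\in L^2$, and $F_3$ vanishes near both endpoints. Put $F_{-1}=G_x$ and*
$$g_j=\sum_{l=-1}^3\frac{\mu_j^lF_l}{\pi'(\mu_j)},\qquad\Lambda_0=|K_1g_1(0)|+|K_2g_2(0)|,\qquad\Lambda_1=|K_3g_3(1)|+\frac Rr|K_4g_4(1)|.$$
*Let $\Lambda$ be $\Lambda_0$ in (L), $\Lambda_1$ in (R), and $\Lambda_0+\Lambda_1$ in (F). Suppose either that $m=0$ and $G=0$, or that $m\in\{1,2\}$ and $F_2=F_3=0$. Then, for $x\in(0,1)$, with $x>x_0$ if $m=2$,*
$$e^{s\phi(x)}|\partial_x^mu(x)|\le\sum_j|\mu_j|^m|K_jg_j(x)|+Cr^m\Lambda\big(e^{-sx^2/2}+e^{-s(1-x)^2/2}\big).\tag{3.4}$$

*Proof.* For $0\le l\le3$ we have the partial fraction identities
$$\frac{X^l}{i\tau+\pi(X)}=\sum_j\frac{\mu_j^l}{\pi'(\mu_j)(X-\mu_j)},\qquad\frac1{i\tau+\pi(X)}=\frac1{i\tau}+\sum_j\frac{X}{\mu_j\pi'(\mu_j)(X-\mu_j)}.$$
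The functions $e^{\mu_jx}$ span the homogeneous solutions. Hence
$$u=\frac G{i\tau}+\sum_jc_j,\qquad c_j\in H^1,\qquad c_j'-\mu_jc_j=g_j .$$
In (L) and (R), all $c_j$ vanish near the endpoint where the data do.

The sums $\sum_j\mu_j^n/\pi'(\mu_j)$, for $n=-1,\dots,3$, equal $-1/(i\tau),0,0,0,1/\eta$. Thus $u_x=\sum\mu_jc_j+F_3/\eta$. If $F_2=F_3=0$, then also $u_{xx}=\sum\mu_j^2c_j$. It suffices to bound $\sum|\mu_j|^m|c_j|$.

Integrate the equation for $c_j$ from the endpoint $e$ that lies in the direction $\epsilon_j(x)$. Since $\phi''=2$, with $d=|x-e|$ we obtain
$$|e^{s\phi}c_j|(x)\le|K_jg_j(x)|+e^{-|\operatorname{Re}\tilde\mu_j(x)|d-sd^2}\,|e^{s\phi}c_j|(e).\tag{3.5}$$

Put $X=e^{s\phi}(|c_1|+|c_2|)$ and $Y=e^{s\phi}(|c_3|+\frac Rr|c_4|)$. At both endpoints, $\sum c_j=\sum\mu_jc_j=0$. Solving these two equations for $(c_3,c_4)$ or for $(c_1,c_2)$, and using Lemma 3.1, shows that $X\asymp Y$ there.

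- In (L), $\epsilon_1=\epsilon_2=1$. So $X(0)\le\Lambda_0$ and $X(1)=0$.
- In (R), $\epsilon_3=\epsilon_4=-1$. So $Y(1)\le\Lambda_1$ and $Y(0)=0$.
- In (F), all four signs are as above if $\tau_1$ is large. Then $X(0)\le\Lambda_0+X(1)$ and $Y(1)\le\Lambda_1+e^{-cr}Y(0)$. The last term can be absorbed.

In every case $X+Y\le C\Lambda$ at both endpoints. Insert this in (3.5). For $j=4$ only the endpoint $0$ contributes, and $|\mu_4|^m|e^{s\phi}c_4|(0)\le CrR^{m-1}\Lambda$. This is at most $Cr^m\Lambda$ when $m\le1$. When $m=2$ and $x>x_0$, the extra factor $R$ is removed by (3.3). ∎

Let $U_{m,l}[h]$ be the right side of (3.4) with $g_j=\mu_j^lh/\pi'(\mu_j)$. The right side of (3.4) is at most $\sum_lU_{m,l}[F_l]$.

**Lemma 3.3.** (a) *If $l\in\{0,1\}$ and $m+l\le2$, then*
$$\|U_{m,l}[h]\|\le Cs^{-1/2}|\tau|^{(m+l-2)/3}\|h\|_\phi.$$
*Moreover, $\eta\|U_{2,1}[h]\|\le Cs^{-1/2}\|h\|_\phi$. If $h=0$ on $(1-x_0,1)$, then*
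$$\|U_{0,2}[h]\|+\eta\|U_{0,3}[h]\|\le Cs^{-1/2}\|h\|_\phi.$$

(b) *Let $h$ be independent of $\tau$, and let $\tau'\ge\tau_0$, with $\tau'\ge\tau_1$ in (F). Then, for $m=1,2$,*
$$\int_{|\tau|\ge\tau'}\|U_{m,-1}[h]\|^2d\tau\le C\tau'^{\,(2m-4)/3}\|h\|_\phi^2,\qquad\int_{|\tau|\ge\tau'}\|U_{0,1}[h]\|^2d\tau\le C\|h\|_\phi^2 .$$

*Proof.* In $U_{m,l}$, the coefficient of each $|K_jh|$ is at most $C|\mu_j|^{m+l}/|\pi'(\mu_j)|$, with one exception. The coefficient of $|K_4h(1)|$ is at most
$$Cr^{m-1}R^{l+1}/|\pi'(\mu_4)|.\tag{3.6}$$

(a) The kernel of $K_j$ is bounded by $e^{-sd^2}$. Hence $\|K_jh\|\le Cs^{-1/2}\|h\|_\phi$ and $|K_jh(x)|\le Cs^{-1/4}\|h\|_\phi$. The Gaussians in (3.4) have norm $O(s^{-1/4})$. For $l=0,1$, the quantity (3.6) is at most $Cr^{m+l}/|\pi'(\mu_1)|$. For $l=2,3$, the support condition and (3.3) supply an additional factor $e^{-cR}$ in $K_4h(1)$. Now apply (3.1).

(b) We use Carleson's embedding theorem in the following form [14, Chapter II]. Suppose that a measure on the right half-plane gives mass at most $C_0\ell$ to every square of side $\ell$ resting on the imaginary axis. Then the Laplace transform maps $L^2(0,\infty)$ into the $L^2$ space of that measure, with squared norm at most $CC_0$.

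The roots move on the curve $\{\operatorname{Re}\pi=0\}$. This curve meets each horizontal or vertical line in at most four points. Its length in any axis-parallel square of side $\ell$ is therefore at most $8\ell$. Different values of $\tau$ give different roots, and $|d\mu_j|=d\tau/|\pi'(\mu_j)|$.

For fixed $x$ and $\epsilon$, the number $K_jh(x)$ is the Laplace transform, at $\epsilon\tilde\mu_j(x)$, of a function of norm at most $\|h\|_\phi$. Consequently
$$\int_{|\tau|\ge\tau_0}|K_jh(x)|^2\frac{d\tau}{|\pi'(\mu_j)|}\le C\|h\|_\phi^2\qquad(0\le x\le1).$$
Together with (3.1) for $n=2(m+l)$, this bounds all the nonexceptional terms. It also bounds the exceptional term when $l=-1$, because (3.6) is then at most $C|\mu_4|^{m-1}/|\pi'(\mu_4)|$.

There remains the exceptional term of $U_{0,1}$. It occurs only in (R) and (F), where $\operatorname{Re}\tilde\mu_4\le-cR$. Thus $|K_4h(1)|^2\le CR^{-1}\|h\|_\phi^2$. Its contribution is at most $C\|h\|_\phi^2$ times
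$$\int\frac{d\tau}{\eta^2r^2R^3}\le\eta\int_{|\tau|\le\eta^{-3}}|\tau|^{-2/3}d\tau+\eta^{-3/4}\int_{|\tau|\ge\eta^{-3}}|\tau|^{-5/4}d\tau\le C.\qquad∎$$

For an adapted process $h$, write
$$\hat h(\tau)=\int e^{-i\tau t}h\,dt,\qquad \tilde h(\tau)=\int e^{-i\tau t}h\,dW,\qquad\|h\|_{Q,\phi}=\|e^{s\phi}h\|_Q.$$
Each $U_{m,l}[\cdot](x)$ is a finite sum of moduli of deterministic linear functionals. Itô's isometry therefore gives
$$\mathbb E\|\tilde h(\tau)\|_\phi^2=\|h\|_{Q,\phi}^2,\qquad\mathbb E\|U_{m,l}[\tilde h(\tau)]\|^2\le C\,\mathbb E\int\|U_{m,l}[h(t)]\|^2dt.\tag{3.7}$$

### 3.2. Forward case

In the next two theorems, all processes are adapted and square integrable. They vanish for $t$ near $0$ and $T$, and they satisfy the spatial condition in (L) or (R). The parameter $s$ exceeds a constant independent of $\eta$.

**Theorem 3.1.** *If $du+Au\,dt=(F_0+\partial_xF_1)\,dt+G\,dW$ with $G\in L^2_{\mathcal F}(0,T;H^1_0)$, then*
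$$s^4\|u\|_{Q,\phi}^2+s^2\|u_x\|_{Q,\phi}^2+s\|\chi_{(x_0,1)}u_{xx}\|_{Q,\phi}^2\le C\Big(\|F_0\|_{Q,\phi}^2+s\eta^{-2}\|F_1\|_{Q,\phi}^2+s\|G_x\|_{Q,\phi}^2\Big).$$

*Proof.* Itô's formula gives $(i\tau+A)\hat u=\hat F_0+\partial_x\hat F_1+\tilde G$.

For $|\tau|\ge s^{3/2}$, apply Lemma 3.2 with $m=1,2$. By Lemma 3.3(a) and (3.2), the contribution of $\hat F_0$ and $\hat F_1$ to
$$s^4\|\hat u\|_\phi^2+s^2\|\hat u_x\|_\phi^2+s\|\chi_{(x_0,1)}\hat u_{xx}\|_\phi^2$$
is at most $C(\|\hat F_0\|_\phi^2+s\eta^{-2}\|\hat F_1\|_\phi^2)$. By (3.7) and Lemma 3.3(b), the expected integral in $\tau$ of the contribution of $\tilde G$ is at most $Cs\|G_x\|_{Q,\phi}^2$.

For $|\tau|<s^{3/2}$, use the operator $is^{3/2}+A$ instead, and include $i(s^{3/2}-\tau)\hat u+\tilde G$ in the zeroth-order source. The resulting term $Cs^3\|\hat u\|_\phi^2$ is absorbed. By (3.7), the noise contributes at most $Cs^{3/2}\|G\|_{Q,\phi}^2$, which is controlled by (3.2). Plancherel's theorem completes the proof. ∎

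*Proof of Proposition 2.1.* Split $u_0$ and $G$ according to the minimizers in the definition of $|\cdot|_\eta$. This splitting is linear, so it preserves adaptedness. Lemma 2.1 handles the parts measured by $\eta^{-1}\|\cdot\|^2$. We may thus assume that $u_0$ and $G$ take values in $H^1_0$. Lemma 2.1 also allows us to include $au$ in $F$ and $bu$ in $G$.

Continue $u$ to $[0,T+1]$ with zero sources. Multiply it by a cutoff $\nu(t)$ equal to $1$ on $[0,T]$ and to $0$ near $T+1$, and extend it by zero. Then
$$(i\tau+A)\widehat{\nu u}=\widehat{F+\nu'u}+u_0+\tilde G .$$
For $|\tau|\ge\tau_1$, use Lemmas 3.2 and 3.3 in setting (F), with $u_0+\tilde G$ as the $H^1_0$ source. For $|\tau|<\tau_1$, shift the frequency to $\tau_1$ and put all sources in $F_0$. We obtain
$$\mathbb E\int_0^TN(u)^2dt\le C\Big(\|u_0'\|^2+\|F\|_Q^2+\|G_x\|_Q^2+\mathbb E\int_0^{T+1}\|u\|^2dt\Big).$$
Lemma 2.1 bounds the last term. ∎

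### 3.3. Backward case

**Theorem 3.2.** *Let $-dp+A^*p\,dt=\sum_{l=0}^3\partial_x^lF_l\,dt+H_x\,dW$, where $F_2=0$ on $(0,x_0)$ and $F_3=0$ outside $(x_0,1-x_0)$. Then*
$$s\|p\|_{Q,\phi}^2\le C\Big(s^{-3}\|F_0\|_{Q,\phi}^2+\|F_1\|_{Q,\phi}^2+\|F_2\|_{Q,\phi}^2+\eta^{-2}\|F_3\|_{Q,\phi}^2+s\|H\|_{Q,\phi}^2\Big).$$

*Proof.* The reflection $x\mapsto1-x$ turns $A^*$ into $A$ and exchanges (L) and (R). Take the Fourier transform in time and change the sign of $\tau$.

Write $F_0$ as the derivative of its primitive that vanishes where $\phi$ is largest. By (3.2), this primitive has weighted norm at most $\|F_0\|_\phi/(2s)$. For $|\tau|\ge s^{3/2}$, Lemmas 3.2 and 3.3(a) with $m=0$ give
$$\|\hat p\|_\phi\le C\Big(s^{-2}\|\hat F_0\|_\phi+s^{-1}\|\hat F_1\|_\phi+s^{-1/2}\|\hat F_2\|_\phi+s^{-1/2}\eta^{-1}\|\hat F_3\|_\phi\Big)+\|U_{0,1}[\tilde H]\| .$$
The last term is handled by (3.7) and Lemma 3.3(b).

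For $|\tau|<s^{3/2}$, shift the frequency as before and include $\tilde H$ in $\hat F_1$. The shift produces the term $Cs^{-1/2}\|\hat p\|_\phi$, which is absorbed. The noise contributes at most $Cs^{-2}s^{3/2}\|H\|_{Q,\phi}^2$ to $\|p\|_{Q,\phi}^2$. ∎

## 4. A Uniform Carleman Estimate for the Coupled System

Assume the hypotheses of Theorem 1.2. Then $|B|\le C$ and $1/\delta_2\le\eta$. Choose intervals $\mathcal B_0\Subset\mathcal B_1\Subset\mathcal O\cap\mathcal O_d^2$ such that $\chi_0$ and $\chi_1$ are constant on $\mathcal B_1$. Decrease $x_0$ so that $\mathcal B_1\subset(x_0,1-x_0)$. For a solution of (2.5), put
$$\Theta^2=\|\chi_{\mathcal O}p\|_Q^2+[P]_*^2,\qquad\sigma(t)=\frac\lambda{t(T-t)},\qquad\varrho(t)=\exp\Big(-\frac{\lambda}{T(T-t)}\Big).$$

**Lemma 4.1.** *There is $\lambda$, independent of $\eta$, such that*
$$\mathbb E\int_{T/2}^T\varrho^{102}\big(\|p\|^2+N(q)^2\big)dt\le C\Theta^2+C\,\mathbb E\int_0^T\varrho^{92}\|q\|_{H^2(\mathcal B_0)}^2dt.$$

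*Proof.* **Step 1. Localization in space.** Write $q=\bar q+q^\circ$, where $\bar q=S(Bp,0)$ and $q^\circ=S(0,-P/\delta_2)$. Lemma 2.1 gives
$$\mathbb E\int_0^T\|q^\circ\|_{H^2}^2dt\le C\eta^{-1}\delta_2^{-2}\|P\|_Q^2\le C\Theta^2.\tag{4.1}$$

Take a smooth partition $1=\zeta_L+\zeta_R$, where $\zeta_L=1$ near $0$, $\zeta_L=0$ near $1$, and $\operatorname{supp}\zeta_L'\subset\mathcal B_0$. Let $\zeta$ be either function, with the corresponding weight $\phi$. Put $u=\zeta\bar q$ and $w=\zeta p$. Then
$$du+Au\,dt=(au+Bw+[A,\zeta]\bar q)\,dt+bu\,dW,$$
$$-dw+A^*w\,dt=\big(aw-\mathcal Cu-\mathcal C(\zeta q^\circ)+[\mathcal C,\zeta]q+[A^*,\zeta]p+\zeta bP\big)dt-\zeta P\,dW.$$
The commutators have the form
$$[A,\zeta]\bar q=4\eta(\zeta'\bar q_{xx})_x+\sum_{i\le2}e_i\partial_x^i\bar q,\qquad[A^*,\zeta]p=4\eta\,\partial_x^3(\zeta'p)+\sum_{l\le2}\partial_x^l(e_l^*p),$$
$$[\mathcal C,\zeta]q=\sum_{i,l\le2}\partial_x^l(e_{il}\partial_x^iq).$$
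All the coefficients are uniformly bounded and supported in $\mathcal B_0$.

Write $\zeta P$ and $\zeta bP$ as derivatives of primitives that vanish on the side where $\zeta=0$. By (H), these primitives have $L^2$ norms at most $C\|P\|_{H^{-1}}$. Assumption (H) also gives the support condition on $F_2$ in Theorem 3.2.

**Step 2. Singular weights.** Choose $\vartheta\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\vartheta(\cdot-n)^2=1$, and put $\vartheta_n(t)=\vartheta(\sigma(t)-n)$. Each $\vartheta_n$ has compact support in $(0,T)$, and $|\vartheta_n'|\le C\sigma^2/\lambda$. On that support,
$$e^{n(\phi-51)}\asymp\theta:=e^{\sigma(\phi-51)}.$$

Apply Theorems 3.1 and 3.2 with $s=n$ to $\vartheta_nu$ and $\vartheta_nw$. Multiply by $e^{-102n}$ and sum over $n$. With $C$ independent of large $\lambda$, we get
$$\begin{aligned}&\mathbb E\iint_Q\theta^2\big(\sigma^4u^2+\sigma^2u_x^2+\sigma\chi_{(x_0,1)}u_{xx}^2+\sigma w^2\big)\\&\quad\le C\,\mathbb E\iint_Q\theta^2\Big[\Big(\sigma+\frac{\sigma^4}{\lambda^2}\Big)u^2+\sigma u_x^2+\chi_2u_{xx}^2+\Big(1+\frac\sigma{\lambda^2}\Big)w^2\Big]\\&\qquad+C\,\mathbb E\int_0^T\sigma e^{-94\sigma}\Big(\|q\|_{H^2(\mathcal B_0)}^2+\|q^\circ\|_{H^2}^2+\|p\|_{L^2(\mathcal B_0)}^2+\|P\|_{H^{-1}}^2\Big)dt.\end{aligned}$$
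Here we used $1\le\phi\le4$. Since $\sigma\ge4\lambda/T^2$, the first integral on the right is absorbed for a fixed large $\lambda$.

Finally, $\sigma e^{-94\sigma}\le\varrho^{92}$ on $(0,T)$, and $\theta^2\ge c\varrho^{102}$ on $(T/2,T)$. Add the estimates for $\zeta_L$ and $\zeta_R$, and use (4.1). ∎

We now remove the local term in $q$. The equation for $p$ only sees $\mathcal Cq$, and $\mathcal C$ has a four-dimensional kernel on $\mathcal B_1$. We recover the missing components from the condition $q(0)=0$.

**Lemma 4.2.** *For every $\varepsilon>0$,*
$$\mathbb E\int_0^T\varrho^{92}\|q\|_{H^2(\mathcal B_0)}^2dt\le\varepsilon\,\mathbb E\int_0^T\varrho^{102}\|q\|_{H^1(\mathcal B_1)}^2dt+C_\varepsilon\Theta^2 .$$

*Proof.* Spatial norms in this proof are taken on $\mathcal B_1$, except for $|P|_*$. Put $n(t)^2=\|p\|^2+|P|_*^2$, so that $\mathbb E\int n^2\le\Theta^2$. Note that $|(\varrho^j)'|\le C_j\varrho^{j-1}$.

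**Step 1. Removal of the derivatives.** Let $\xi\in C_c^\infty(\mathcal B_1)$ satisfy $0\le\xi\le1$ and $\xi=1$ on $\mathcal B_0$. Put
$$\zeta=\xi^8,\qquad U=\|\xi^4q_{xx}\|+\eta\|\xi^4p_{xx}\|,\qquad V=\|q\|+n .$$
The identity $\int\xi^6h_x^2=-\int\xi^6hh_{xx}+\frac12\int(\xi^6)''h^2$ gives
$$\|\xi^3q_x\|^2+\eta\|\xi^3p_x\|^2\le C(U+V)V.\tag{4.2}$$

The drift of $\Phi=\int\zeta(pq+\eta p^2)\,dx$ is
$$\langle\mathcal Cq,\zeta q+2\eta\zeta p\rangle+2\eta\langle A^*p,\zeta p\rangle+\langle p,[A,\zeta]q\rangle+\int\zeta\big(Bp^2-P^2/\delta_2+\eta(P^2-2ap^2-2bpP)\big).$$
The last integral is $O(n^2)$. Expand the other terms using the reflected form of (2.1) and the commutator formula in the proof of Lemma 4.1. The terms containing two second derivatives are
$$\int\zeta\big(q_{xx}^2+2\eta q_{xx}p_{xx}+2\eta^2p_{xx}^2\big)\ge cU^2 .$$
Since $|\zeta^{(j)}|\le C\xi^{8-j}$, the remaining terms are bounded by
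$$CUV+CV^2+CU\big(\|\xi^3q_x\|+\eta\|\xi^3p_x\|\big)+C\|\xi^3q_x\|^2+C\eta\|\xi^3p_x\|^2 .$$
By (4.2) and Young's inequality, the drift is at least $cU^2-CV^2$.

Apply Itô's formula to $\varrho^{92}\Phi$. This process vanishes at $T$, and it is nonnegative at $0$ because $q(0)=0$. Using $|\Phi|\le nV$, we obtain
$$\mathbb E\int_0^T\varrho^{92}\|q\|_{H^2(\mathcal B_0)}^2dt\le C\,\mathbb E\int_0^T\varrho^{92}\|q\|^2dt+C\Theta^2.\tag{4.3}$$

**Step 2. The kernel of $\mathcal C$.** On $\mathcal B_1$, the operator $\mathcal C=\partial_x^4-\chi_1\partial_x^2+\chi_0$ has constant coefficients. Let $k_1,\dots,k_4$ be a basis of its kernel, and choose $e_i\in C_c^\infty(\mathcal B_1)$ with $\langle k_i,e_j\rangle=\delta_{ij}$. Put
$$m_i=\langle q,e_i\rangle,\qquad q^\perp=q-\sum m_ik_i,\qquad X=\mathcal Cq .$$

For $h\in H^4_0$, the function $h-\sum\langle h,k_i\rangle e_i$ is orthogonal to the kernel. It therefore equals $\mathcal Ch_1$ with $h_1\in H^8_0$ and $\|h_1\|_{H^8}\le C\|h\|_{H^4}$. Indeed, solve the ordinary differential equation with zero Cauchy data at one endpoint. Orthogonality then gives zero data at the other. Since $\langle q^\perp,h\rangle=\langle X,h_1\rangle$, it follows that $\|q^\perp\|_{H^{-4}}\le C\|X\|_{H^{-8}}$.

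Use the interpolation inequality $\|h\|\le\alpha\|h\|_{H^1}+C\alpha^{-4}\|h\|_{H^{-4}}$, valid for $0<\alpha\le1$, with $\alpha=\varepsilon\varrho^5$. It gives
$$\varrho^{46}\|q^\perp\|\le C\varepsilon\varrho^{51}\|q\|_{H^1}+C\varepsilon^{-4}\varrho^{26}\|X\|_{H^{-8}}.\tag{4.4}$$

The vector $m=(m_i)$ starts from zero. Its drift and diffusion are bounded by $C(|m|+\|q^\perp\|+n)$. Hence $\mathbb E|m(t)|^2\le C\,\mathbb E\int_0^t(\|q^\perp\|^2+n^2)$. Because $\varrho$ is decreasing,
$$\mathbb E\int_0^T\varrho^{92}\|q\|^2dt\le C\,\mathbb E\int_0^T\varrho^{92}\|q^\perp\|^2dt+C\Theta^2.\tag{4.5}$$

**Step 3. Estimate of $X$.** In the Hilbert space $H^{-8}(\mathcal B_1)$, the process $X$, its drift and its diffusion have norms at most $C(\|q\|+n)$. In the same space, $p$ has drift $X+O(n)$ and diffusion $O(n)$. The product $\varrho^{52}(p,X)_{H^{-8}}$ vanishes at $0$ and at $T$. Itô's formula gives
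$$\mathbb E\int_0^T\varrho^{52}\|X\|_{H^{-8}}^2dt\le C\,\mathbb E\int_0^T\varrho^{51}n(\|q\|+n)\,dt.$$
Combine this with (4.3)–(4.5), apply Young's inequality, and rename $\varepsilon$. ∎

## 5. Proofs of the Controllability Results

**Proposition 5.1.** *Under the hypotheses of Theorem 1.2, every solution of (2.5) satisfies*
$$|p(0)|_*^2+\|\varrho^{51}\mathcal Tq\|_Q^2\le C\Theta^2 .$$

*Proof.* Let $\nu(t)$ be smooth, equal to $1$ on $[0,T/2]$ and to $0$ on $[3T/4,T]$. Put $\Gamma=\|\nu'p\|_Q+\|\nu'q\|_Q$. From (2.5),
$$(\nu p,\nu P)=-\Sigma^*\mathcal T(\nu q)-S^*(\nu'p),\qquad\nu q=S\mathbf B(\nu p,\nu P)+S(\nu'q,0).$$
Therefore
$$\mathcal M\mathcal T(\nu q)=\Sigma(\nu'q,0)-\Sigma\mathbf BS^*(\nu'p).$$
By Lemma 2.1 and (2.3), the operators $S$, $\Sigma\mathbf B$ and $\Sigma(\cdot,0)$ are uniformly bounded. Since $\mathcal M\ge\frac12$, we get $\|\mathcal T(\nu q)\|_Q\le C\Gamma$, and then $\|\nu p\|_Q\le C\Gamma$. Proposition 2.1 now gives
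$$\mathbb E\int_0^TN(\nu q)^2dt\le C(\Gamma^2+\Theta^2).$$

If $u$ solves (2.2) with $F=G=0$, then
$$-\langle u_0,p(0)\rangle=\langle\mathcal Tu,\mathcal T(\nu q)\rangle_Q+\langle u,\nu'p\rangle_Q .\tag{5.1}$$
By Proposition 2.1, this implies $|p(0)|_*\le C\Gamma$.

The left side in Lemma 4.1 bounds $c\Gamma^2$. Lemmas 4.1 and 4.2 therefore yield
$$|p(0)|_*^2+\mathbb E\int_0^T\varrho^{102}N(q)^2dt\le C\varepsilon\,\mathbb E\int_0^T\varrho^{102}N(q)^2dt+C_\varepsilon\Theta^2 .$$
Choose $\varepsilon$ small. ∎

*Proof of Theorem 1.2.* Take $\rho=\varrho^{-51}$. By Proposition 5.1, the linear functional
$$(\chi_{\mathcal O}p,P)\longmapsto-\langle y_0,p(0)\rangle-\langle y_d,\mathcal Tq\rangle_Q$$
is well defined. Its norm with respect to $\Theta$ is at most $C(|y_0|_\eta+\|\rho y_d\|_Q)$. The Hahn–Banach theorem represents it by a pair $(f,g)$, with the same bound on $\|f\|_Q+[g]_\eta$.

By (2.6), $\mathbb E\langle y(T),p_T\rangle=0$ for every $p_T$. Hence $y(T)=0$. The rest of (1.3) follows from (2.4). The null controls form a nonempty closed affine set, on which $\mathcal J$ has a unique minimizer. ∎

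*Proof of Proposition 1.1.* The adjoint equation is now the first equation of (2.5) with $q=0$. Repeat the proof of Lemma 4.1 for $w=\zeta p$ alone, with any interval $\mathcal B_0\Subset\mathcal O$, and bound the terms containing $P$ by $C\|P\|$. Together with (5.1) and Lemma 2.1, this gives
$$\|p(0)\|^2\le C\big(\|\chi_{\mathcal O}p\|_Q^2+\|P\|_Q^2\big).$$
Conclude by duality as above. For the last assertion, take expectations in (1.1). ∎

*Proof of Theorem 1.3.* Write $\mathcal O_d^2=(x_1,x_2)$ and $A_0=\partial_x^3+k\partial_x^2$, and take $x_0<x_1$. For large $\delta_1$, the function $B$ equals a positive constant $B_0$ on $\mathcal D$.

**Step 1. An amplitude problem.** For $F$ supported in $\mathcal D$, consider
$$3Y'+kY=F-BZ,\qquad3Z'-kZ=-\chi_2Y\quad\text{on }(x_1,1),\qquad Z(x_1)=Y(1)=0.\tag{5.2}$$
On $(x_2,1)$ we have $Z=c\,e^{kx/3}$ for some constant $c$. Solving on $(x_1,x_2)$ gives $c=-3I\,e^{kx_2/3}Y(x_2)$, where $I\to\frac19\int_{x_1}^{x_2}e^{-2kx/3}dx$ as $\delta_1\to\infty$. Integrating the first equation over $(x_2,1)$, we find
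$$Z=\kappa\,e^{kx/3}\langle e^{kx/3},F\rangle\ \text{ on }\mathcal D,\qquad\kappa=\frac I{1+I\int_{x_2}^1Be^{2kx/3}dx}.\tag{5.3}$$
The constant $\kappa$ has a positive limit as $\delta_1\to\infty$.

**Step 2. The potentials.** Fix a nonzero $h\in C_c^\infty(\mathcal D)$. Let $\alpha_1=\sinh(Mt)/M$ and $\alpha_2=(\cosh(Mt)-1)/M^2$, and put
$$q_0=\alpha_1h-2\alpha_2h''',\qquad p_0=B_0^{-1}(\partial_t+A_0)q_0,\qquad\Psi=(\partial_t-A_0^*)p_0 .$$
A direct computation gives
$$B_0\Psi=M^2\alpha_1h-4\alpha_1h^{(6)}-A_0^*A_0q_0.$$
The quotient $\alpha_2/\alpha_1$ is smooth and at most $1/M$. For a fixed large $M$, it follows that $\langle\Psi,q_0\rangle/\alpha_1^2$ is smooth and positive on $[0,T]$. Thus
$$\ell=\Psi\big/\sqrt{2\kappa\langle\Psi,q_0\rangle}$$
is smooth, supported in $\mathcal D$, and bounded uniformly for large $\delta_1$. It satisfies $\Psi=2\kappa\ell\langle\ell,q_0\rangle$. Set
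$$y_0=h,\qquad\eta_n=n^{-3},\qquad a_n=2e^{-kx/3}\ell\cos(n^3t+nx).$$
The corresponding $\delta_*$ is independent of $n$ and $\delta_1$, so we may take $\delta_1\ge\delta_*$.

**Step 3. Weak limits.** Suppose that, along a subsequence, there are null controls of bounded cost. Taking expectations, we obtain deterministic functions $y,z,f$, depending on $n$, with
$$y_t+Ay=a_ny+f\chi_{\mathcal O}-Bz,\qquad-z_t+A^*z=a_nz+\mathcal Cy,\qquad y(0)=h,\quad y(T)=z(T)=0.\tag{5.4}$$
They describe the saddle point for the leaders $(f,0)$. By (2.3), (2.4) and Proposition 2.1, both $\|z\|_Q$ and $\int N(y)^2dt$ are bounded. Also $y_t$ is bounded in $L^2(0,T;H^{-3})$.

Put $E_n=e^{-i(n^3t+nx)}$. By the Aubin–Lions lemma we may assume that $y\to\bar y$ in $L^2(Q)$. We may also assume that
$$z\rightharpoonup\bar z,\qquad E_nz\rightharpoonup Z,\qquad E_ny_{xx}\rightharpoonup Y\quad\text{(the last for }x>x_0).$$
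For smooth $\varphi$ with compact support in time,
$$(-\partial_t+A^*)(\varphi E_n)=n^2E_n\big(3\varphi_x-k\varphi+O(1/n)\big),$$
$$(\partial_t+A)(\varphi E_n)=-n^2E_n\big(3\varphi_x+k\varphi+O(1/n)\big),$$
and the remainders are $O(1/n)$ in every $C^m$.

Test the first equation of (5.4) with $\varphi E_n$, where $\varphi=0$ for $x\le x_1$. Test the second with $n^{-2}\varphi E_n$, where $\varphi=0$ near $x=1$. At the endpoint where $\varphi$ is unrestricted, we restore the clamped conditions by adding to $\varphi E_n$ a cutoff multiple of
$$e^{-in^3t}\big(c_3(t)e^{\mu_3d}+c_4(t)e^{\mu_4d}\big).$$
Here $d$ is the distance to that endpoint, and the roots correspond to $\tau=n^3$ and $\tau=-n^3$, respectively. Since $r=n$, Lemma 3.1 shows that $c_3$, $c_4$ and their time derivatives are bounded. The corrector and its image under the relevant operator therefore tend to zero in $L^2(Q)$. The corrector is also exponentially small, with its derivatives, on the tracking regions. It contributes nothing in the limit.

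Let $\psi$ be smooth and vanish for $x\le x_1$. Integration by parts gives
$$\iint n^2E_n\psi y=-\iint E_n\psi y_{xx}+O(1/n).$$
The two tests thus yield
$$-\iint Y(3\varphi_x-k\varphi)=\iint\big(e^{-kx/3}\ell\bar y-BZ\big)\varphi,\qquad\iint Z(3\varphi_x+k\varphi)=\iint\chi_2Y\varphi .$$
These identities include the boundary conditions $Y(t,1)=0$ and $Z(t,0)=0$. In particular, $Z=0$ for $x\le x_1$. So (5.2) holds for almost every $t$, with $F=e^{-kx/3}\ell\bar y$. By (5.3),
$$a_nz\rightharpoonup2e^{-kx/3}\ell\operatorname{Re}Z=2\kappa\ell\langle\ell,\bar y\rangle .$$
Moreover, $a_ny\rightharpoonup0$, because $y$ converges strongly.

**Step 4. Contradiction.** Test (5.4) with $p_0$ and $q_0$. Both are supported in $\mathcal D$, with $p_0(0)=h/B_0$ and $q_0(0)=0$. In the limit,
$$\frac{\|h\|^2}{B_0}+\iint\bar y\Psi=\iint B_0\bar zp_0,\qquad\iint B_0\bar zp_0=\int_0^T2\kappa\langle\ell,q_0\rangle\langle\ell,\bar y\rangle\,dt=\iint\bar y\Psi .$$
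Hence $h=0$, a contradiction. ∎
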